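# Approximate Rank Characterizes Low-Communication Bayesian Bootstraps for Analytic Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrientos and Peña showed that the Bayesian bootstrap of a function of finitely many moments can be sampled without loss from short summaries of data subsets. We prove a converse for bounded functionals that are analytic in total variation, when the $n$ observations may be partitioned arbitrarily. The communication needed for one posterior draw is bounded above and below by the approximate rank of the second-order influence function, capped at a power of $n$, up to logarithmic factors and polynomial changes in the tolerance. Consequently, if any randomized interactive protocol attains error $n^{-1/2}$ with $n^{o(1)}$ bits, then a subsample of size $n^{o(1)}$ and one round of $n^{o(1)}$ moments attain error $n^{-A}$, for every fixed $A$. The subsample cannot be omitted in general. Cox regression fails the rank criterion and needs a power of $n$ bits, however many rounds are allowed. The bounds concern communication, not computing time.

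## 1 Introduction

When a dataset is spread over many files or machines, an analysis has to be assembled from summaries of its parts. For some quantities, short summaries lose nothing. For others, every known method either moves much of the data or assumes that the parts resemble each other. That assumption often fails, since records tend to be stored by year, region or institution. It is therefore natural to ask which quantities can be handled with short summaries, and by what algorithm.

The bag of little bootstraps (Kleiner et al., 2014) and the subsampled double bootstrap (Sengupta et al., 2016) approximate the bootstrap using random subsets. Barrientos and Peña (2020) adapted both to the Bayesian bootstrap (BB) of Rubin (1981). In the spirit of Lee and Clyde (2004), they also gave a *lossless* algorithm, valid for any partition, for functionals of the form $g(\int\rho\,dP)$. Each subset reports a few randomly weighted sums, and the sums are combined into a draw from the full posterior. They remarked that this class is unexpectedly rich, but did not determine how far the method extends.

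In this paper, we show that their algorithm, preceded by one small subsample, does essentially everything that can be done with little communication. We consider bounded analytic functionals $T$ (Assumption A below). Let $\operatorname{rk}(\delta)$ be the rank needed to approximate the second-order influence function of $T$ uniformly within $\delta$. Let $\mathcal C(n)$ be the number of bits that two machines must exchange to produce a posterior draw with error $n^{-1/2}$, for the worst dataset and partition. A transmitted observation is charged $\lceil\log_2n\rceil$ bits. We prove that, for large even $n$,

$$
c\min\{\operatorname{rk}(n^{-1/50}),\,n^{1/50}\}\ \le\ \mathcal C(n)\ \le\ C\min\{\operatorname{rk}(n^{-400}),\,n\}\log^3n+C\log^6n. \tag{1}
$$

Thus the cost is polylogarithmic, or subpolynomial, exactly when the rank is. In the subpolynomial case, one subsample and one run of the lossless algorithm reach any polynomial accuracy at subpolynomial cost.

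The closest work is that of Gopalan et al. (2025) on distributed estimation of *bilinear* functionals. They give protocols based on low rank and on debiasing a subsample, and they prove spectral lower bounds. Our lower bound applies a reduction of their kind to second differences of $T$. For nonlinear functions, Abelson (1980) showed that the rank of a mixed Hessian bounds from below the number of real-valued messages in an exact smooth protocol; see also Blanc et al. (2026). Our main contribution is the upper bound for nonlinear $T$. Its rank hypothesis concerns only the second derivative, at each distribution separately. The low-rank factors depend on the unknown distribution, and no spectral gap or nondegeneracy is assumed.

Taylor expansions and polynomial summaries are well established for particular likelihood models (Huggins et al., 2017; Jordan et al., 2019; Montagnani et al., 2026). Linear measurements are known to be universal in two other settings: streams with deletions (Li et al., 2014) and deterministic protocols for XOR functions (Hatami et al., 2018). Lower bounds such as those of Duchi et al. (2014) concern estimation from identically distributed samples, which is a different task from reproducing a given posterior.

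Section 2 defines the problem and states the results. Section 3 applies the criterion to estimating equations, kernel statistics and Cox regression. Section 4 discusses limitations. The proofs are in the supplementary material that follows it.

## 2 Communication cost of the Bayesian bootstrap

Let $X_1,\dots,X_n$ take values in a set $\mathcal X$, and let $\mathbb P_n$ be their empirical measure. The BB is

$$
P_n^{\rm BB}=\sum_{i=1}^nW_i\delta_{X_i},\qquad (W_1,\dots,W_n)\sim{\rm Dirichlet}(1,\dots,1).
$$

The goal is to sample $T(P_n^{\rm BB})$ for a real functional $T$. Probabilities are conditional on the data. Unless stated otherwise, measures have finite support. They may be complex, and $\|v\|=\sum_x|v(x)|$.

Many functionals are regular only under moment restrictions, such as a well-conditioned design matrix. We therefore fix a bounded vector-valued function $\varphi$ and an open convex set $O$ in Euclidean space, and put

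$$
\mathcal P=\Big\{P\text{ a probability measure}:\int\varphi\,dP\in O\Big\}.
$$

We assume $\mathcal P$ is not empty. It may contain all probability measures. A dataset is *admissible* if $\mathbb P_n\in\mathcal P$. Let $\Omega_a$ be the convex set of complex measures of mass one at distance less than $a$ from $\mathcal P$.

**Assumption A.** For some $\varrho>0$, $T$ extends to a bounded function on $\Omega_{3\varrho}$ that is real at real measures and holomorphic in the masses on every finite support.

No smoothness in the observations is required. Fix a point $o\in\mathcal X$ and write $e_x=\delta_x-\delta_o$. The second-order influence function, centered at $o$, is

$$
h_P(x,y)=T''(P)[e_x,e_y].
$$

Its *approximate rank* $\operatorname{rk}(\delta)\in\{0,1,\dots,\infty\}$ is the least $r$ such that, for every $P\in\mathcal P$, there are real functions $f_i,g_i$, which may depend on $P$, with

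$$
\sup_{x,y}\Big|h_P(x,y)-\sum_{i=1}^rf_i(x)g_i(y)\Big|\le\delta .
$$

### 2.1 A lower bound for all protocols

Let $n$ be even, and let two machines hold $n/2$ observations each. In a *protocol*, they exchange messages in any number of rounds, using public and private randomness and unlimited computation. A message is a bit or one of the sender's observations, and the latter is charged $\lceil\log_2n\rceil$ bits. The output is a function of the messages and the public randomness.

Call a protocol *adequate* if, for every admissible dataset and every such split, its output can be coupled with $T(P_n^{\rm BB})$ so that the two differ by at most $n^{-1/2}$ with probability at least $0.9$. An undefined value of $T$ counts as a failure. Let $\mathcal C(n)$ be the least worst-case cost of an adequate protocol.

**Theorem 1.** *Under Assumption A, there is $c>0$ such that, for all large even $n$,*

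$$
\mathcal C(n)\ge c\min\{\operatorname{rk}(n^{-1/50}),\,n^{1/50}\}.
$$

The bound also applies to the total communication among any even number of equal subsets, since they can be gathered into two groups. Likewise, a program that reads the data $p$ times in stored order, with $S$ bits of memory, gives a protocol of cost at most $2pS$.

### 2.2 A subsample followed by lossless passes

Now let the data be divided into any number $m$ of subsets, of known sizes $n_1,\dots,n_m$. Draw $(w_1,\dots,w_m)\sim{\rm Dirichlet}(n_1,\dots,n_m)$ publicly. Let subset $j$ independently draw and keep its own BB measure $P_j$. By Dirichlet aggregation, $\sum_jw_jP_j$ is a version of $P_n^{\rm BB}$. We use two operations on this fixed draw.

- A *pilot* of size $N$ is the empirical measure of $N$ independent draws from $P_n^{\rm BB}$. For each draw, subset $j$ is chosen with probability $w_j$ and publishes a draw from $P_j$.
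- In a *lossless pass*, bounded real functions $\rho_1,\dots,\rho_K$ are determined by the earlier messages. Each subset reports the rounded moments $\int\rho_l\,dP_j$. Their weighted averages give $\int\rho_l\,dP_n^{\rm BB}$ to the same precision.

The second operation is the lossless algorithm of Barrientos and Peña (2020, Section 2.3).

**Theorem 2.** *Suppose Assumption A holds, fix $A\ge1$, and let $n$ be large. Let $r$ and $N$ be integers with*

$$
\max\{1,\operatorname{rk}(n^{-400A})\}\le r\le N,\qquad \log^5n\le N\le n,
$$

*and put $D=\lceil8A\log n/\log N\rceil$. Take a pilot of size $N$, followed by either*

*(a) at most $2D$ lossless passes with at most $8rD$ moments each, or*

*(b) one lossless pass with at most $(2r)^{2D}$ moments.*

*In both cases, the moments and an output $\widehat T$ can be chosen so that*

$$
\Pr\big\{|\widehat T-T(P_n^{\rm BB})|\le n^{-A}\big\}\ge1-n^{-A} \tag{2}
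$$

*for every admissible dataset and every partition. Each reported moment takes $O(\log n)$ bits. The constants and the threshold on $n$ depend only on $T$, $\mathcal P$ and $A$.*

The algorithm has three steps.

1. From the pilot $Q_0$ alone, it constructs fewer than $2r$ estimating equations. These determine $T$ very accurately on a small ball near $Q_0$.
2. It solves the equations as a power series, using one pass for each order. This gives the Taylor coefficients of $z\mapsto T\{Q_0+z(P_n^{\rm BB}-Q_0)\}$ to high accuracy.
3. It evaluates the Taylor polynomial at $z=1$.

The pilot may be far from $P_n^{\rm BB}$ in total variation, so analyticity alone does not justify the last step. It is the randomness of the pilot that makes the remainder small.

### 2.3 Universality of lossless inference

**Corollary 1.** *Under Assumption A, the bounds (1) hold and the following are equivalent.*

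*(i) $\mathcal C(n)\le n^{o(1)}$.*

*(ii) $\operatorname{rk}(\delta)\le\delta^{-o(1)}$ as $\delta\to0$.*

*(iii) For every $A\ge1$ and large $n$, a pilot of size $n^{o(1)}$ and one lossless pass, with $n^{o(1)}$ moments of $O(\log n)$ bits each, achieve (2) for every admissible dataset and partition.*

*Moreover, $\mathcal C(n)$ is bounded by a power of $\log n$ if and only if $\operatorname{rk}(\delta)$ is bounded by a power of $\log(1/\delta)$.*

The implication from (i) to (iii) is the converse announced above. Given a small pilot, every analytic functional with a cheap protocol is well approximated, with high probability, by one of the form $g(\int\rho\,dP)$. The pilot is needed, even if the single round may carry arbitrary messages.

**Proposition 1.** *There is a functional satisfying Assumption A and (ii) for which every adequate protocol with one round of simultaneous messages costs at least $cn^{1/3}$ bits, for large even $n$.*

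### 2.4 Extension to the Dirichlet process

Under a Dirichlet process prior with fixed concentration $\alpha$, a posterior draw is $B_nP^{\rm DP}+(1-B_n)P_n^{\rm BB}$. Here $P^{\rm DP}$ is a prior draw, $B_n\sim{\rm Beta}(\alpha,n)$, and the three are independent (Pitman, 1996). Since $T$ is Lipschitz on $\Omega_{2\varrho}$, it extends by continuity to countable supports.

Both theorems hold for this posterior. For Theorem 1, its expected distance from $P_n^{\rm BB}$ is at most $2\alpha/n$, which is negligible in the proof. For Theorem 2, truncate $P^{\rm DP}$ within $n^{-A-1}$ in norm and treat it as one more subset. The proof needs only that the $\varphi$-moment of the draw is within a fixed small distance of $O$, except with exponentially small probability. This remains true.

## 3 Applications to common functionals

### 3.1 Estimating equations

Let $T(P)$ be a coordinate of the root $\beta(P)\in\mathbb R^p$ of $\int f(x,\beta)\,dP=0$ near $\beta_0$. Suppose $f$ is bounded, holomorphic in $\beta$ on a complex ball around $\beta_0$, and real for real $\beta$. Suppose also that some distribution has root $\beta_0$ with invertible Jacobian $J_0$. This covers least squares and logistic regression with bounded data.

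Take $\varphi=(f(\cdot,\beta_0),\partial_\beta f(\cdot,\beta_0))$ and let $O$ be a small ball around $(0,J_0)$. For small $\varrho$, the map $\beta\mapsto\beta-J_0^{-1}\int f(x,\beta)\,dQ$ is a contraction near $\beta_0$, uniformly in $Q\in\Omega_{3\varrho}$. Hence Assumption A holds.

The root is unchanged by small perturbations $v$ with $\int f\{x,\beta(P)\}\,dv=0$. So $T''(P)$ vanishes on a subspace of codimension at most $p$, and $\operatorname{rk}(\delta)\le2p$. The cost is polylogarithmic, as Newton's method also shows.

### 3.2 Kernel statistics

Let $T(P)=\iint K\,dP\,dP$ with $K$ bounded and symmetric. Then $h_P$ differs from $2K$ by a kernel of rank at most two. For a Gaussian kernel on a bounded subset of $\mathbb R^p$, Taylor expansion gives $\operatorname{rk}(\delta)=O\{\log^p(1/\delta)\}$. Thus a functional can be cheap even when its exact rank is infinite. For particular bilinear kernels, Gopalan et al. (2025) obtain sharper bounds than (1).

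### 3.3 Cox regression

Let an observation $(Y,\Delta,Z)$ consist of a time in $[0,1]$, an event indicator and a binary treatment. Put $S_a(y)=P(Y\ge y,Z=a)$. The log hazard ratio $T(P)$ is the root of the partial likelihood score

$$
U(P,\beta)=\int\Delta\Big\{Z-\frac{e^\beta S_1(Y)}{S_0(Y)+e^\beta S_1(Y)}\Big\}\,dP .
$$

Define $\mathcal P$ by requiring $P(Y=1,Z=a)>1/10$ and $P(\Delta=1,Z=a)>1/10$ for $a=0,1$. On $\mathcal P$ the root is unique and bounded, and both $S_a$ and $|U_\beta|$ at the root are bounded away from zero. The holomorphic implicit function theorem applies with uniform constants, which gives Assumption A.

Take $o=(0,0,0)$ and let $P$ be uniform on the four points with $Y=1$. Then $T(P)=0$ and $U_\beta=-1/8$. For $0<t_1<\dots<t_K<1$, put $x_i=(t_i,1,0)$ and $y_j=(t_j,0,1)$. Direct differentiation gives $U_{PP}[e_{x_i},e_{y_j}]=-\tfrac12\mathbf 1\{i\le j\}$. Differentiating $U\{P,T(P)\}=0$ twice shows that $T''+U_{PP}/U_\beta$ has rank at most two. Therefore

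$$
h_P(x_i,y_j)=-4\cdot\mathbf 1\{i\le j\}+\text{a matrix of rank at most two}.
$$

The triangular matrix of ones has a bidiagonal inverse of norm at most two. So the first term stays nonsingular under entrywise perturbations of size $\delta$ when $K=\lfloor1/\delta\rfloor$. Hence $\operatorname{rk}(\delta)\ge1/\delta-3$, and Theorem 1 gives $\mathcal C(n)\ge cn^{1/50}$.

## 4 Discussion

For analytic functionals and arbitrary partitions, the second-order influence function decides whether the BB can be sampled from short summaries. When it can, subsampling and lossless passes are enough.

The results have several limits. The draws in Theorem 2 have error $n^{-A}$ and are not exact. The construction searches over determinants, and we do not bound its running time. The lower bound uses unfavorable partitions, so it does not apply to methods that rely on random ones. Assumption A excludes quantiles. Finally, the exponents in (1) are crude, and they do not identify the power of $n$ when the cost is polynomial. Finding that power, and an efficient construction of the estimating equations, are natural directions for further work.

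## Supplementary Material

Section S1 collects preliminary facts. Section S2 bounds the Taylor remainder at the pilot, and Section S3 constructs the estimating equations. Sections S4 to S6 prove the results of Section 2. Positive constants $c,C$ depend only on $T$, $\mathcal P$ and $A$, and may change from line to line.

### S1 Preliminaries

Let $B(Q,a)$ be the open ball of radius $a$ around $Q$ among measures of mass one. Suppose $F$ is holomorphic and $|F|\le K$ on this ball. For directions $v_i$ of mass zero, Cauchy's inequality on a polydisc gives

$$
|F^{(j)}(Q)[v_1,\dots,v_j]|\le K(j/a)^j\prod_i\|v_i\|. \tag{3}
$$

Fix $M\ge1$ that bounds $|T(Q)|$, $|T'(Q)[e_x]|$ and $|h_Q(x,y)|$ on $\Omega_{2\varrho}$.

A measure written in place of a point denotes integration in that argument. A measure $v$ of mass zero equals $\sum_xv(x)e_x$, so $T''(Q)[u,v]=h_Q(u,v)$. For $I,J\in\mathcal X^k$, we write $h(I,J)$ for the corresponding matrix and call its determinant a $k$-minor. The empty minor is one.

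Fix $P_0\in\mathcal P$. There are $c_0,c_1\in(0,1)$ such that, for every probability measure $\nu$, the ball of radius $c_1$ around the $\varphi$-moment of

$$
P_\nu=(1-c_0)P_0+c_0\nu
$$

lies in $O$. Convexity of $O$ gives the following fact.

**Mixing fact.** *Let $R$ be a probability measure whose $\varphi$-moment is within $a$ of $O$, and let $a/c_1<b\le1$. Then $O$ contains the open ball of radius $bc_1-a$ around the $\varphi$-moment of $(1-b)R+bP_\nu$.*

The first lemma transfers bounds from $\mathcal P$ to nearby complex measures.

**Lemma 1.** *There is $\varrho_1\in(0,\varrho]$ with the following property. If $F$ is holomorphic on $\Omega_{2\varrho}$, $|F|\le1$ there, and $|F|\le b\le1$ on $\mathcal P$, then $|F|\le b^{1/2}$ on $\Omega_{\varrho_1}$.*

*Proof.* Consider $P+w$, where $P\in\mathcal P$ and $w$ has mass zero. The real and imaginary parts of $w$ are multiples of differences of probability measures. Hence

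$$
w=\sum_{l=1}^4z_l(P_{\nu_l}-P),\qquad |z_l|\le\|w\|/c_0,
$$

with $z_2=-z_1$ and $z_4=-z_3$.

Put $s_0=\min(\varrho,1)/4$, and now let the four $z_l$ vary freely. The function $F\{P+\sum_lz_l(P_{\nu_l}-P)\}$ is holomorphic and bounded by one for $|z_l|<s_0$. It is bounded by $b$ on $[0,s_0)^4$, because $\mathcal P$ is convex.

By the two-constants theorem (Ransford, 1995, Section 4.3), a holomorphic function bounded by one on $\{|z|<s_0\}$ and by $b$ on $[0,s_0)$ is bounded by $b^{\omega(z)}$. Here $\omega$ is the harmonic measure of the slit, set equal to one on it, and $\omega(z)\to1$ as $z\to0$. Applying this in each variable gives the exponent $\prod_l\omega(z_l)$. It exceeds $1/2$ when $\|w\|$ is small. ∎

By the mixing fact, we may fix $a_0>0$ such that every probability measure whose $\varphi$-moment is within $2a_0$ of $O$ lies in $\Omega_{\varrho_1/2}$.

### S2 Taylor expansion at the pilot

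The next proof uses a familiar device for functionals of empirical measures, in which observations that appear only once in a product are replaced; see, for example, Chassagneux et al. (2022). We need to track the dependence on the order.

**Lemma 2.** *Let $F$ be holomorphic on $\Omega_{2\varrho}$, bounded by $M$, and real at real measures. Let $P$ be a probability measure whose $\varphi$-moment is within $a_0$ of $O$. Let $Q_0$ be the empirical measure of $N$ independent draws from $P$, and let $\mathcal E$ be the event $|\int\varphi\,d(Q_0-P)|\le a_0$. Then $\Pr(\mathcal E^c)\le Ce^{-cN}$ and, for every $D\ge1$,*

$$
E\bigg[\mathbf 1_{\mathcal E}\Big|F(P)-\sum_{j<D}\frac{F^{(j)}(Q_0)[P-Q_0]^j}{j!}\Big|^2\bigg]\le\Big(\frac{CD^2}{N}\Big)^D .
$$

*Proof.* The first claim is Hoeffding's inequality. For $z\in[0,1]$, put $F_z(R)=F^{(D)}\{zP+(1-z)R\}$. On $\mathcal E$, the Taylor remainder is a weighted average over $z$ of $F_z(Q_0)[P-Q_0]^D/D!$. By (3), it is at most $C^D$ in absolute value. We may therefore assume $N\ge C_1D^2$ for a large constant $C_1$. By Jensen's inequality, it suffices to treat one value of $z$.

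Let $Y_1,\dots,Y_N$ be the draws and put $v_i=\delta_{Y_i}-P$. Let $\chi(R)$ be the indicator of $|\int\varphi\,d(R-P)|\le a_0$. For $\mathbf i=(i_1,\dots,i_{2D})$, put

$$
K_{\mathbf i}(R)=F_z(R)[v_{i_1},\dots,v_{i_D}]\;F_z(R)[v_{i_{D+1}},\dots,v_{i_{2D}}].
$$

Then

$$
E\big[\mathbf 1_{\mathcal E}\{F_z(Q_0)[P-Q_0]^D\}^2\big]=N^{-2D}\sum_{\mathbf i}E\,(\chi K_{\mathbf i})(Q_0). \tag{4}
$$

Fix $\mathbf i$. Let $S$ be the set of indices that occur in it exactly once, and let $q=|S|$. For $S'\subseteq S$, obtain $Q^{S'}$ from $Q_0$ by replacing $Y_i$ with $o$ for each $i\in S'$. The vectors $v_i$ are left unchanged.

If $i\in S'$, then $v_i$ has mean zero, enters linearly, and is independent of everything else in $(\chi K_{\mathbf i})(Q^{S'})$. This term therefore has mean zero whenever $S'$ is nonempty. Hence

$$
E\,(\chi K_{\mathbf i})(Q_0)=E\sum_{S'\subseteq S}(-1)^{|S'|}(\chi K_{\mathbf i})(Q^{S'}).
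$$

By (3), $|K_{\mathbf i}|\le(CD)^{2D}$ on $\Omega_{3\varrho/2}$. Suppose first that $|\int\varphi\,d(Q_0-P)|\le a_0/2$. Then every $\chi(Q^{S'})$ equals one, since $D/N$ is small. The alternating sum is a mixed difference of order $q$ inside $\Omega_\varrho$, with steps of norm at most $2/N$. By (3), it is at most $(CD)^{2D}(CD/N)^q$ in absolute value. The complementary event has probability at most $Ce^{-cN}$, and on it the sum is at most $4^D(CD)^{2D}$.

A tuple with $q$ such indices has at most $D+q/2$ distinct entries. So there are at most $(2D)^{2D}N^{D+q/2}$ such tuples, and (4) is at most

$$
(CD)^{2D}\Big\{(4D^2/N)^D\sum_{q\ge0}(CD/\sqrt N)^q+e^{-cN}\Big\}.
$$

The series is at most two if $C_1$ is large, and $e^{-cN}\le\{D/(cN)\}^D$. Dividing by $D!^2\ge(D/e)^{2D}$ completes the proof. ∎

### S3 Estimating equations from approximate rank

A function whose Hessian has constant rank is affine along the null directions of the Hessian (Hartman and Nirenberg, 1959). The next lemma is an approximate version that needs no spectral gap. It applies the maximal-volume principle of Goreinov and Tyrtyshnikov (2001) jointly to the submatrix and the base point. The base point is selected as in Ekeland (1974).

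**Lemma 3.** *Let $r\ge\max\{1,\operatorname{rk}(\delta)\}$ be an integer, $4rM\delta^{1/4}\le\tau\le1$, and $0<s\le\min(1,\varrho_1/2)$. Put*

$$
L=\lceil2r\log_2(2rM/\tau)\rceil,\qquad t=\frac{10^{-7}s}{MLr^3}.
$$

*For each $Q_0\in\Omega_{\varrho_1/2}$, there are $Q\in B(Q_0,s)$, an integer $k<2r$, and functions $g(\theta)$ and $\psi_0(x,\theta),\dots,\psi_k(x,\theta)$ with the following properties. The functions are holomorphic in $\theta$ near $\Theta=\{\theta\in\mathbb C^k:|\theta|_\infty\le9t\}$, and $|\psi_i|\le8M$. Write $\psi=(\psi_1,\dots,\psi_k)$. If $u$ has mass zero, $\|u\|\le t$ and $|\xi|_\infty\le t$, then the right side of*

$$
\theta=\int\psi(x,\theta)\,u(dx)+\xi \tag{5}
$$

*maps $\Theta$ into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies*

$$
\Big|T(Q+u)-g(\theta)-\int\psi_0(x,\theta)\,u(dx)\Big|\le\tau+|\xi|_\infty. \tag{6}
$$

*Proof.* **Step 1: large minors are small.** Let $P\in\mathcal P$. In a $2r\times2r$ submatrix of $h_P$, all singular values are at most $2rM$, and the last $r$ are at most $2r\delta$. Its determinant is therefore at most $(2rM)^{2r}\delta^r$ in absolute value. On $\Omega_{2\varrho}$, the same minor is holomorphic and bounded by $(2rM)^{2r}$. By Lemma 1, every $2r$-minor on $\Omega_{\varrho_1}$ is bounded by

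$$
(2rM\delta^{1/4})^{2r}\le(\tau/2)^{2r}. \tag{7}
$$

**Step 2: choice of the base point.** Define

$$
\Phi(R)=\max_{0\le j\le2r}\ \sup_{I,J\in\mathcal X^j}\tau^{-j}|\det h_R(I,J)|.
$$

Then $1\le\Phi\le2^L$. Put $\sigma=s/L$. Starting at $Q_0$, move to a point at distance less than $\sigma$ where $\Phi$ is more than twice as large, as long as such a point exists. There are at most $L-1$ moves. The final point $Q$ satisfies

$$
B(Q,\sigma)\subseteq B(Q_0,s)\subseteq\Omega_{\varrho_1},\qquad \Phi\le2\Phi(Q)\ \text{ on }B(Q,\sigma).
$$

Choose $k$, $I=(x_i)$ and $J=(y_j)$ such that $H_R=h_R(I,J)$ satisfies $\tau^{-k}|\det H_Q|\ge\Phi(Q)/2$. By (7), $k<2r$. If $k=0$, the matrices below are empty.

On $B(Q,\sigma)$ we have $|\det H_R|\le4|\det H_Q|$. The Schwarz lemma on complex lines through $Q$ gives

$$
|\det H_R-\det H_Q|\le5|\det H_Q|\,\|R-Q\|/\sigma .
$$

So $|\det H_R|\ge\tau^k\Phi(Q)/4$ on $B(Q,\sigma/10)$. On that ball, every $j$-minor with $j\le2r$ is at most $8\tau^{j-k}|\det H_R|$ in absolute value.

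Define

$$
a_R(y)=H_R^{-1}h_R(I,y),\qquad b_R(x)=h_R(x,J)H_R^{-1},
$$

$$
S_R(x,y)=h_R(x,y)-b_R(x)H_Ra_R(y).
$$

By Cramer's rule and the Schur complement formula, the entries of $a_R$, $b_R$, $H_R^{-1}$ and $S_R$ are, up to sign, minors divided by $\det H_R$. Their orders are $k$, $k$, $k-1$ and $k+1$. Thus, entrywise on $B(Q,\sigma/10)$,

$$
|a_R|\le8,\qquad |b_R|\le8,\qquad |H_R^{-1}|\le8/\tau,\qquad |S_R|\le8\tau. \tag{8}
$$

These quantities are holomorphic in $R$. On $B'=B(Q,\sigma/20)$, their derivatives in any direction $e_x$ obey the same bounds multiplied by $\Lambda=40/\sigma$.

**Step 3: $T$ is almost affine along null directions.** Let $v$ have mass zero and put $\gamma(R)=\sup_x|h_R(x,v)|$. Differentiate

$$
h_R(v,v)=b_R(v)H_Ra_R(v)+S_R(v,v)
$$

in the direction $e_x$, and denote this derivative by $\partial$. Since $H^{-1}(\partial H)H^{-1}=-\partial(H^{-1})$, we obtain

$$
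\begin{aligned}
T'''(R)[e_x,v,v]={}&\partial b_R(v)\,h_R(I,v)+h_R(v,J)\,\partial a_R(v)\\
&-h_R(v,J)\,\partial(H_R^{-1})\,h_R(I,v)+\partial S_R(v,v).
\end{aligned}
$$

By the derivative bounds and the symmetry of $h_R$, for $R\in B'$,

$$
|T'''(R)[e_x,v,v]|\le\frac{8\Lambda}{\tau}\{k\gamma(R)+\tau\|v\|\}^2. \tag{9}
$$

Now suppose that $R$ and $R+v$ lie in $B'$, that $a_R(v)=0$, and that $0<\|v\|\le36rt$. Then $h_R(x,v)=S_R(x,v)$, so $\gamma(R)\le8\tau\|v\|$.

The function $z\mapsto\gamma(R+zv)$ is Lipschitz on $[0,1]$. By the symmetry of $T'''$, the derivative of $h_{R+zv}(x,v)$ in $z$ is $T'''(R+zv)[e_x,v,v]$. As long as $\gamma\le9\tau\|v\|$, inequality (9) bounds this derivative by

$$
8\Lambda(9k+1)^2\tau\|v\|^2\le\frac{320}{\sigma}(18r)^2(36rt)\,\tau\|v\|\le\tfrac12\tau\|v\| .
$$

Hence $\gamma$ cannot reach $9\tau\|v\|$ on $[0,1]$. Taylor's formula gives

$$
|T(R+v)-T(R)-T'(R)[v]|\le\tfrac92\tau\|v\|^2\le\tau. \tag{10}
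$$

This also holds for $v=0$.

**Step 4: the equations.** Put $R_\theta=Q+\sum_j\theta_je_{y_j}$, and define

$$
\psi(x,\theta)=a_{R_\theta}(x),\qquad \psi_0(x,\theta)=T'(R_\theta)[e_x],
$$

$$
g(\theta)=T(R_\theta)-T'(R_\theta)[R_\theta-Q].
$$

For $\theta\in\Theta$, both $R_\theta$ and $Q+u$ lie in $B'$. Their difference $v_\theta=Q+u-R_\theta$ has norm at most $(18k+1)t\le36rt$. By (8), the right side of (5) is bounded by $9t$. Its Lipschitz constant for $|\cdot|_\infty$ is at most $8k\Lambda t\le1/2$.

The expression subtracted from $T(Q+u)$ in (6) is $V(\theta)=T(R_\theta)+T'(R_\theta)[v_\theta]$. Since $a_R(e_{y_j})$ is the $j$th unit vector,

$$
a_{R_\theta}(v_\theta)=\int\psi(x,\theta)\,u(dx)-\theta .
$$

For $\xi=0$ this vanishes at the fixed point, and (10) gives (6).

For general $\xi$, the fixed point moves by at most $2|\xi|_\infty$. Also $|\partial V/\partial\theta_j|=|h_{R_\theta}(y_j,v_\theta)|\le36Mrt$. So $V$ changes by at most $144Mr^2t|\xi|_\infty\le|\xi|_\infty$. ∎

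### S4 Proof of Theorem 2

Write $P=P_n^{\rm BB}$ and $\varepsilon=n^{-A}$, and let $Q_0$ be the pilot. The hypotheses give

$$
\varepsilon^{-8}\le N^D\le\varepsilon^{-9},\qquad D\le CN^{1/5}.
$$

**The Taylor polynomial.** Represent the BB weights as normalized independent exponential variables. By Bernstein's inequality, the $\varphi$-moment of $P$ is within $a_0$ of $O$, except with probability $Ce^{-cn}$.

Apply Lemma 2 to $T$, conditionally on $P$. For large $n$, its bound is at most $N^{-D/2}\le\varepsilon^4$. Put $c_j=T^{(j)}(Q_0)[P-Q_0]^j/j!$. By Markov's inequality, with probability at least $1-9\varepsilon^2-Ce^{-cN}\ge1-\varepsilon$,

$$
Q_0\in\Omega_{\varrho_1/2}\qquad\text{and}\qquad\Big|T(P)-\sum_{j<D}c_j\Big|\le\varepsilon/3. \tag{11}
$$

If $Q_0\notin\Omega_{\varrho_1/2}$, the protocol outputs zero. Otherwise, we show how to compute $\sum_{j<D}c_j$ within $4\varepsilon^2$. This part of the argument is deterministic.

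**Change of base point.** Apply Lemma 3 with $\delta=\varepsilon^{400}$, $\tau=\varepsilon^{92}$ and $s=N^{-1/2}$, using a selection rule fixed in advance. Its hypotheses hold for large $n$, since $r\le1/\varepsilon$. We have $L\le Cr\log n\le CN^{6/5}$. Hence $t\ge cN^{-4.7}\ge3\lambda$, where $\lambda=N^{-5}$.

Put

$$
u(z,\zeta)=z(P-Q_0)+\zeta(Q_0-Q),\qquad G(z,\zeta)=T\{Q+u(z,\zeta)\}=\sum_{j,l}G_{jl}z^j\zeta^l .
$$

The function $G$ is holomorphic and bounded for $|z|<\varrho/2$ and $|\zeta|<\varrho/s$. Thus $|G_{jl}|\le C(2/\varrho)^j(s/\varrho)^l$. Setting $\zeta=1$ shows that $c_j=\sum_lG_{jl}$. Therefore

$$
\Big|\sum_{j<D}c_j-\sum_{j,l<D}G_{jl}\Big|\le(Cs)^D\le N^{-D/4}\le\varepsilon^2. \tag{12}
$$

On the polydisc $|z|,|\zeta|<\lambda$, we have $\|u(z,\zeta)\|\le t$.

**The passes.** We solve

$$
\theta=z\int\psi(x,\theta)\,d(P-Q_0)+\zeta\int\psi(x,\theta)\,d(Q_0-Q)
$$

as a power series in $(z,\zeta)$ with zero constant term. The terms of total degree $q$ on the right depend only on terms of $\theta$ of lower degree. In pass $q=1,\dots,2D-2$, the following coefficient functions are therefore known to all subsets:

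$$
\rho_{ijl}(x)=[z^j\zeta^l]\,\psi_i\{x,\theta(z,\zeta)\},\qquad 0\le i\le k,\quad j+l=q-1.
$$

Their real and imaginary parts are at most $8rD$ functions. The pass returns $\int\rho_{ijl}\,dP+\eta_{ijl}$, with rounding errors $|\eta_{ijl}|\le\tau$. Integrals against $Q_0$ and $Q$ need no communication. From these values we compute the terms of degree $q$ of $\theta$ and of $g(\theta)+\int\psi_0(x,\theta)\,du$.

To account for rounding, put $\xi_i(z,\zeta)=z\sum_{j,l}\eta_{ijl}z^j\zeta^l$. On the polydisc, $|\xi_i|\le2\lambda\tau\le\min(t,\tau)$. Let $\theta(z,\zeta)$ now denote the solution of (5) with $\xi=(\xi_1,\dots,\xi_k)$. It is holomorphic, as a uniform limit of holomorphic iterates. By induction on the degree, the computed coefficients are exactly the Taylor coefficients of this solution and of

$$
\widetilde G=g(\theta)+\int\psi_0(x,\theta)\,du+\xi_0 .
$$

By (6), $|\widetilde G-G|\le3\tau$ on the polydisc. The protocol outputs $\widehat T=\operatorname{Re}\sum_{j,l<D}\widetilde G_{jl}$. Cauchy's inequality gives

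$$
\sum_{j,l<D}|\widetilde G_{jl}-G_{jl}|\le3\tau\Big(\sum_{j<D}N^{5j}\Big)^2\le3\tau N^{10D}\le3\varepsilon^2 .
$$

Together with (11) and (12), this proves (2).

The same description applies before each pass, with the errors of the remaining passes set to zero. Cauchy's inequality then gives $|\rho_{ijl}|\le8M\varepsilon^{-90}$. Precision $\tau$ therefore requires $O(\log n)$ bits per moment. This proves (a).

**One pass.** Expand $\psi_i(x,\theta)=\sum_\nu\psi_{i\nu}(x)\theta^\nu$ over multi-indices $\nu$. The functions $\psi_{i\nu}$ depend only on the pilot. Since $\theta(0,0)=0$,

$$
\rho_{ijl}=\sum_{|\nu|\le2D-3}\psi_{i\nu}\,[z^j\zeta^l]\,\theta(z,\zeta)^\nu .
$$

The real and imaginary parts of these $\psi_{i\nu}$ number at most

$$
2(k+1)^{2D-2}\le(2r)^{2D}\le\varepsilon^{-36}.
$$

By Cauchy's inequality, $|\psi_{i\nu}|\le8M\varepsilon^{-90}$. As long as the earlier errors are at most $\tau$, we also have $|[z^j\zeta^l]\theta^\nu|\le\varepsilon^{-90}$.

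Request all the moments $\int\psi_{i\nu}\,dP$ in one pass, to precision $\tau\varepsilon^{126}$. This takes $O(\log n)$ bits each. By induction on $q$, they supply the answers to every pass of (a) within $\tau$. This proves (b). ∎

### S5 Proof of Theorem 1

We use the following result of Chor and Goldreich (1988). If two parties hold $p,q\in\{0,1\}^k$ and compute $p^\top q$ modulo two with probability at least $2/3$, then they exchange at least $ck$ bits, even with public randomness.

Put $\delta=n^{-1/50}$ and $k=\min\{\operatorname{rk}(\delta),\lfloor1/\delta\rfloor\}$. We may assume $k\ge1$.

**A well-conditioned submatrix.** For some $P\in\mathcal P$, no kernel of rank less than $k$ is within $\delta$ of $h_P$. Let $m_j$ be the supremum of the absolute $j$-minors of $h_P$.

For $j<k$, the Schur complement of any nonsingular $j\times j$ submatrix is $h_P$ minus a kernel of rank $j$. So it has an entry larger than $\delta$ in absolute value. That entry is a $(j+1)$-minor divided by the given $j$-minor. By induction from $m_0=1$, we get $m_{j+1}\ge\delta m_j>0$.

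Choose $I=(x_i)$ and $J=(y_j)$ with $|\det h_P(I,J)|\ge m_k/2$. By Cramer's rule, the entries of $h_P(I,J)^{-1}$ are bounded by $2/\delta$. Its maximum absolute row sum is therefore at most $2\delta^{-2}$.

**A base dataset.** Apply Lemma 2, with $D=1$ and $N=\lceil\delta^{-10}\rceil$, to each of the $k^2$ functions $R\mapsto h_R(x_i,y_j)$. Also use $E|\int\varphi\,d(Q_0-P)|^2\le C/N$. By Markov's inequality, some realization $Q_0$ satisfies

$$
\max_{i,j}|h_{Q_0}(x_i,y_j)-h_P(x_i,y_j)|\le C\delta^4,\qquad\Big|\int\varphi\,d(Q_0-P)\Big|\le C\delta^5 .
$$

Let $\nu$ be uniform on $\{o\}\cup I\cup J$. Form $(1-\delta^4)Q_0+\delta^4P_\nu$, and round its masses to multiples of $2/n$, keeping the total equal to one. Call the result $R$. Rounding changes the measure by $O(\delta^{40})$ in norm. For large $n$:

- $R$ has at most $C\delta^{-10}<n$ support points.
- Each point of $\{o\}\cup I\cup J$ has mass at least $c\delta^5$.
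- By the mixing fact, $O$ contains a ball of radius $c\delta^4$ around the $\varphi$-moment of $R$.
- The matrix $H=h_R(I,J)$ is entrywise within $C\delta^4$ of $h_P(I,J)$.

The last difference has absolute row sums at most $C\delta^3$. By the Neumann series, $H^{-1}$ exists and has absolute row sums at most $4\delta^{-2}$.

**The reduction.** Put $\eta=\lceil n\delta^9\rceil/n$. The two parties form

$$
u=\eta\sum_ip_ie_{x_i},\qquad v=\sum_jb_je_{y_j},
$$

where $b$ is $\eta H^{-1}q$ rounded to multiples of $1/n$. Then $\|u\|\le C\delta^8$ and $\|v\|\le C\delta^6$. Consequently, $n(R/2+u)$ and $n(R/2+v)$ are the counting measures of two subsets of size $n/2$. The pooled empirical measure $R+u+v$ lies in $\mathcal P$. The same holds if $u$ or $v$ is replaced by zero.

Since $T'''$ is bounded near $\mathcal P$,

$$
\begin{aligned}
&T(R+u+v)-T(R+u)-T(R+v)+T(R)\\
&\qquad=h_R(u,v)+O\{\|u\|\|v\|(\|u\|+\|v\|)\}\\
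&\qquad=\eta^2p^\top q+O(\delta^{20}).
\end{aligned}\tag{13}
$$

The rounding of $b$ contributes only $O(\eta k^2/n)=O(\delta^{57})$.

For each of these datasets, the BB mass at $x$ has variance at most $\mathbb P_n(x)/n$. By the Cauchy–Schwarz inequality,

$$
E\|P_n^{\rm BB}-\mathbb P_n\|\le C\delta^{-5}n^{-1/2}=C\delta^{20}.
$$

So an adequate protocol returns $T(\mathbb P_n)$ within $2\delta^{19}$ with probability at least $0.9-o(1)$.

Three runs evaluate the left side of (13) within $6\delta^{19}$, with probability at least $2/3$ for large $n$. Since $\eta^2\ge\delta^{18}$, this determines the integer $p^\top q$. All observations belong to the fixed support of $R$, so each can be encoded in the $\lceil\log_2n\rceil$ bits charged for it. Hence $3\,\mathcal C(n)\ge ck$. ∎

### S6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The lower bound in (1) is Theorem 1. For the upper bound, put $r=\max\{1,\operatorname{rk}(n^{-400})\}$. If $r>n$, transmit all the observations. Otherwise, use Theorem 2(a) with $A=1$ and $N=\max\{r,\lceil\log^5n\rceil\}$. The cost is $O(N\log n+rD^2\log n)$, and $D=O(\log n)$.

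Since $\operatorname{rk}$ is monotone, (1) gives both the equivalence of (i) and (ii) and the polylogarithmic statement. Clearly (iii) implies (i).

Finally, assume (ii) and fix $A$. Then $r=\max\{1,\operatorname{rk}(n^{-400A})\}=n^{o(1)}$. Take $N=\lceil\exp\sqrt{\log n\,\log 2r}\,\rceil=n^{o(1)}$. This satisfies the conditions of Theorem 2 for large $n$. The number of moments in part (b) is at most $\exp(18A\sqrt{\log n\,\log2r})=n^{o(1)}$, which proves (iii). ∎

*Proof of Proposition 1.* Let $\mathcal X$ consist of $o$ and distinct points $a_{d,i},b_{d,i}$, for $d\ge3$ and $1\le i\le2^{d^2}$. Let $\mathcal P$ contain all probability measures, and put

$$
T(P)=\sum_{d\ge3}4^{-d}\sum_iP(a_{d,i})^dP(b_{d,i}).
$$

This is a polynomial on each finite support, and it is bounded for $\|P\|\le2$. So Assumption A holds.

The kernel $h_P$ is block diagonal, with $2\times2$ blocks whose entries are at most $P(a_{d,i})^{d-2}$. Fix $d_0\ge3$. Keep the blocks with $d<d_0$ or $P(a_{d,i})>\delta^{1/(d_0-2)}$. All other entries are at most $\delta$. Hence

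$$
\operatorname{rk}(\delta)\le2\sum_{d<d_0}2^{d^2}+2\delta^{-1/(d_0-2)}.
$$

Since $d_0$ is arbitrary, (ii) holds.

Put $d=\lceil\sqrt{\log_2n}\rceil$ and $K=\lfloor n^{1/3}\rfloor$. Given $p\in\{0,1\}^K$, the first machine holds $\lfloor n/(2K)\rfloor$ copies of $b_{d,j}$ for each $j$ with $p_j=1$. Its other observations equal $o$. Given $i\le K$, the second machine holds $n/2$ copies of $a_{d,i}$.

If $p_i=0$, then $T(P_n^{\rm BB})=0$. If $p_i=1$, then with probability tending to one,

$$
T(P_n^{\rm BB})\ge\frac{16^{-d}}{4K}=n^{-1/3-o(1)}.
$$

An adequate one-round protocol thus lets the second machine recover $p_i$, with probability at least $2/3$, from a single message of the first. Any such message has at least $cK$ bits, even with public randomness (Kremer et al., 1999). Fewer than $n$ points are involved, so the charge for observations covers their encoding. ∎
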